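# A PTAS for Minimizing Fixed-Degree Polynomials with Non-negative Coefficients and a Bounded Number of Positive Hessian Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a form $f$ of degree $d\ge2$ with non-negative coefficients over a polyhedron in $\mathbb{R}^n_+$. We assume that the Hessian of $f$ has at most $p$ positive eigenvalues at every point of $\mathbb{R}^n_+$. Its rank and its number of negative eigenvalues are unrestricted. For fixed $d$ and $p$ we give a PTAS with relative error that accesses the polyhedron only through linear optimization. It also finds an extreme point whose value is within a factor $(1+\epsilon)p^{d-1}$ of the optimum. For $p\ge2$, approximating the best extreme point within any factor below $p^{d-1}$ is NP-hard. For spanning trees, matroid bases and $s,t$-paths we nevertheless obtain a PTAS under the same assumptions. For quadratic forms over explicitly given polyhedra, the exponent of the running time can be reduced to $O(p/\epsilon)$, which is nearly optimal under the Exponential Time Hypothesis.

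## 1 Introduction

Let $f$ be a form (a homogeneous polynomial) of degree $d\ge 2$ with non-negative rational coefficients, and let $P\subseteq\mathbb{R}^n_+$ be a non-empty rational polyhedron. This paper is about the problem ($\Pi$):

$$\mathsf{OPT}=\min_{x\in P} f(x).$$

Goyal, Genc-Kaya and Ravi [11] treat the case $f(x)=x^TCx$ with $C$ non-negative and of rank one, so that $f(x)=(c_1^Tx)(c_2^Tx)$. This case is already NP-hard [18]. They give an FPTAS that returns an extreme point of $P$, and which therefore applies to spanning trees, matchings, paths and cuts.

Their argument uses two separate features of the product. It has low rank, so one can search over the values of $c_2^Tx$. It also curves upwards in only one direction, which allows a fractional solution to be rounded to an extreme point without loss. Later generalizations [12, 19, 20] keep the low rank. We ask what the second feature achieves alone: *if $f$ has few directions of positive curvature but arbitrary rank, can $\Pi$ be approximated, and how much is lost by asking for an extreme point?*

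Define the *index* of $f$ as the largest number of positive eigenvalues of $\nabla^2f(x)$ over $x\in\mathbb{R}^n_+$. Many forms have small index.

- For symmetric $C$, the index of $x^TCx$ is the number of positive eigenvalues of $C$.
- A form that depends on only $r$ linear functions, of any signs, has index at most $r$.
- A form that is log-concave on the orthant has index at most one, because $f\nabla^2f\preceq\nabla f\nabla f^T$. This covers products of non-negative linear functions and all Lorentzian polynomials [4].
- The index of a sum is at most the sum of the indices. The index of a product of two forms is at most that sum plus one.

For example, take $c\ge0$ and points $q_1,\dots,q_n$ in a Euclidean space of any dimension. The form $(c^Tx)^2+\sum_{i,j}\|q_i-q_j\|_2^2\,x_ix_j$ charges for both cost and spread. Its index is at most two, but its rank is unbounded and it need not be convex or quasi-concave.

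### 1.1 Our Contributions

Throughout, $0<\epsilon\le1$, and an integer bound $p\ge1$ on the index is supplied with $f$. For $d\ge3$ this bound is a promise that the algorithms do not verify. The polyhedron may be given as $\{x\ge0 : Ax\ge b\}$, or by a polynomial time routine that returns an optimal extreme point for any non-negative linear objective. Let $L\ge n$ be a known bound on the encoding length of the input and of each extreme point.

**Theorem 1.1** *Fix $d\ge2$. For forms of degree $d$ with non-negative coefficients and index at most $p$, there is an algorithm $\mathcal A$ with running time $L^{\mathrm{poly}(p/\epsilon)}$ that finds $x\in P$ with*
$$f(x)\le(1+\epsilon)\,\mathsf{OPT}.$$
*It also finds an extreme point $v$ of $P$ with $f(v)\le(1+\epsilon)\,p^{d-1}\,\mathsf{OPT}$.*

Homogenization raises the index by at most one, so the PTAS extends to non-homogeneous polynomials. The sign condition cannot be dropped: $\sum_i x_i(1-x_i)$ has index zero, and its minimum over a polytope in $[0,1]^n$ is zero exactly when the polytope contains a 0-1 point.

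Both parts of the theorem use the following inequality. For products of two linear functions it is the extreme point property of [11, 16].

**Lemma 1.2** *Let $f$ be a form of degree $d$ with non-negative coefficients and index at most $p$. If $x$ is a convex combination of $v_1,\dots,v_m\in\mathbb{R}^n_+$, then*
$$\min_i f(v_i)\le p^{d-1}f(x).$$

Equality holds for $x_1^d+\dots+x_p^d$ at the center of the standard simplex in $\mathbb{R}^p$. For 0-1 problems we obtain two results.

**Corollary 1.3** *Let $f$ be as in Theorem 1.1, with $d,p,\epsilon$ fixed. If non-negative linear functions can be minimized over $S\subseteq\{0,1\}^n$ in polynomial time, then $\min_{x\in S}f(x)$ has a polynomial time $(1+\epsilon)p^{d-1}$-approximation.*

**Theorem 1.4** *Let $f$ be as in Theorem 1.1, with $d,p$ fixed. There is a deterministic PTAS for minimizing $f$ over the $s,t$-paths of a directed or undirected graph. There is also one for the bases of a matroid given by an independence oracle, and hence for spanning trees.*

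The exponent in Theorem 1.1 is large. For quadratic forms, a different argument gives a nearly optimal one.

**Theorem 1.5** *Let $C$ be symmetric and entrywise non-negative, with at most $p$ positive eigenvalues. Then $\min\{x^TCx : Ax\ge b,\ x\ge0\}$ can be approximated within a factor $1+\epsilon$ in time $(L/\epsilon)^{O(p/\epsilon)}$.*

**Theorem 1.6** *The following hold for forms with non-negative coefficients and index at most $p$, over explicitly given polyhedra in $\mathbb{R}^n_+$.*

1. *For all fixed $d,p\ge2$, it is NP-hard to approximate the minimum of $f$ over the extreme points of $P$ within any factor smaller than $p^{d-1}$.*
2. *For $d=2$ and $p=1$, the problem $\Pi$ has no FPTAS unless P = NP. For $d=2$ and unrestricted $p$, deciding whether $\mathsf{OPT}=0$ is NP-hard.*
3. *Assume the Exponential Time Hypothesis (ETH), and let $d=2$. No approximation scheme for $\Pi$ runs in time $\varphi(p,\epsilon)L^{O((p/\epsilon)^{1-\alpha})}$ with $\alpha>0$ and $\varphi$ computable. This remains true when restricted to $p=1$, or to $\epsilon=1/4$.*

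### 1.2 Related Work

**Low-Rank Objectives.** Kern and Woeginger [16] and Goyal, Genc-Kaya and Ravi [11] gave FPTASs for the product of two linear functions. Goyal and Ravi [12] and Mittal and Schulz [19, 20] extended these to broad classes of monotone functions of a fixed number of non-negative linear functions. Those schemes are fully polynomial and allow non-polynomial objectives, but their running time is exponential in the rank. For polynomials, we replace the rank by the index. Theorem 1.6 shows that one must then settle for a PTAS. Like [12, 16], algorithm $\mathcal A$ optimizes over a family of linear objectives. The difficulty here is to keep that family small in unbounded dimension.

**Eigenvalue Restrictions.** Vavasis [24] and Del Pia [7] approximate quadratic programs with a fixed number of *negative* eigenvalues, with error measured against the range of the objective. Hildebrand, Weismantel and Zemmer [14] give an FPTAS for integer minimization in fixed dimension, for quadratic forms with at most one positive or at most one negative eigenvalue. One objective of index one and high rank is well understood: variance can be approximated by guessing a few points [15, 22]. We know of no earlier relative-error scheme for general forms of bounded index, even when $d=2$.

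**Sparse Approximation.** Enumerating sparse vectors gives additive guarantees for polynomials over the simplex [6], and for bilinear and quadratic problems [1, 2]. For fixed-degree polynomials over general polyhedra, Bernasconi, Castiglioni, Celli and Farina [3] give a quasi-polynomial scheme. Its error is proportional to the range of the polynomial on an enclosing $\ell_1$-ball, which can be arbitrarily larger than $\mathsf{OPT}$. Under our assumptions the time is polynomial and the error is relative.

**Borrowed Tools.** Lemma 2.2 combines the trace-norm description of the factorization norm $\gamma_2$ [17] with Maurey's sampling argument [21]. The replacement steps in Lemma 2.4 resemble those of Frank and Wolfe [10]. The rounding for matroids is a deterministic use of swap rounding [5]. For $d=2$, with rank in place of index, Lemma 1.2 also follows from a rank bound of Fan and Hoffman [8].

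**Outline.** Section 2 develops the two approximation schemes for $\Pi$. Section 3 treats 0-1 problems, and Section 4 proves the lower bounds.

## 2 $(1+\epsilon)$-Approximation Algorithm

We first show that $f^{1/d}$ lies below a linear function that is tight up to a constant factor at the optimum. In the norm defined by this linear function, every gradient of $f$ is close to the gradient at a sparse vector. We then replace an optimal solution, one small piece at a time, by minimizers of these gradients.

Since the coefficients are non-negative, $f$ and $\nabla f$ are non-decreasing on $\mathbb{R}^n_+$, and $f(x+u)\ge f(x)+f(u)$ there. We also use Euler's identities $\nabla f(x)^Tx=df(x)$ and $\nabla^2f(x)x=(d-1)\nabla f(x)$. We write $\Delta$ for the standard simplex and $F$ for the symmetric $d$-linear form with $F(x,\dots,x)=f(x)$.

**Proof of Lemma 1.2:** We may assume that $f(v_i)>0$ for all $i$. The form $h(\lambda)=f(\sum_i\lambda_iv_i)$ has non-negative coefficients and index at most $p$. Its coefficient of $\lambda_i^d$ is $f(v_i)$.

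Fix $r>1$. Let $\lambda$ minimize $h$ subject to $\lambda\ge0$ and $\sum_i\lambda_i^r=1$, and put $\mu=h(\lambda)>0$. Restrict $h$ to the variables in the support $I$ of $\lambda$, and let $H$ be the Hessian of this restriction at $\lambda$. The first-order condition and Euler's identity give
$$\partial_ih(\lambda)=d\mu\lambda_i^{r-1}\qquad(i\in I).$$
The second-order condition gives, for all $\xi$ in the tangent space $T=\{\xi\in\mathbb{R}^I:\nabla h(\lambda)^T\xi=0\}$,
$$\xi^TH\xi\ge d\mu(r-1)\sum_{i\in I}\lambda_i^{r-2}\xi_i^2 .$$
Thus $H$ is positive definite on $T$. By Euler's identities, $\xi^TH\lambda=0$ for $\xi\in T$, and $\lambda^TH\lambda=d(d-1)\mu>0$. So $H$ is positive definite on all of $\mathbb{R}^I$, and $|I|\le p$.

Consequently some $i$ has $\lambda_i\ge\lambda_i^r\ge1/p$. For this $i$,
$$d\lambda_i^{d-1}f(v_i)\le\partial_ih(\lambda)\le d\mu,$$
so $f(v_i)\le p^{d-1}\mu$. If $\lambda^0$ is the vector of convex weights of $x$, then $\mu\le f(x)/\|\lambda^0\|_r^d$. Letting $r\downarrow1$ completes the proof. ■

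For the next four lemmas, $f$ has non-negative coefficients and index at most $p$. Put $K=2^{d+1}p^{d-1}+1$.

**Lemma 2.1** *Let $x\ge0$ and $f(x)=1$. There is $z\ge x$ with $f(z)\le K$ such that*
$$f(u)\le\big(2\nabla f(z)^Tu\big)^d\qquad\text{for all }u\ge0.\tag{1}$$

**Proof:** Start with $z_0=x$. If $z_{t-1}$ violates (1), then after scaling there is $u\ge0$ with $f(u)=1$ and $\nabla f(z_{t-1})^Tu<1/2$. Since $f(z_{t-1}+u)\ge f(z_{t-1})+1$, some multiple $u_t$ of $u$ with $0\le u_t\le u$ satisfies $f(z_{t-1}+u_t)=f(z_{t-1})+1$. Set $z_t=z_{t-1}+u_t$, so that $f(z_t)=t+1$.

Suppose that this process makes $m$ steps. For $t\le m$, expand
$$f(sz_{t-1}+u_t)=\sum_{j=0}^db_js^{d-j}.$$
Here all $b_j\ge0$, $b_0=f(z_{t-1})$ and $b_1<1/2$. Hence $b_2+\dots+b_d>1/2$, and
$$f(z_{t-1}/m+u_t)\ge m^{2-d}/2.$$
The average of the $m$ vectors $z_{t-1}/m+u_t$ is at most $2z_m/m$ in every coordinate. By Lemma 1.2,
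$$m^{2-d}/2\le p^{d-1}(2/m)^d(m+1).$$
This says $m^2\le(K-1)(m+1)$, which fails for $m=K$. So the process stops after at most $K-1$ steps, and its last point is the required $z$. ■

Suppose that $a>0$ is a vector with $f(u)\le(a^Tu)^d$ for all $u\ge0$, and write $\|u\|=\sum_ia_i|u_i|$. For non-negative $u_1,\dots,u_d$ of norm one,
$$d!\,F(u_1,\dots,u_d)\le f(u_1+\dots+u_d)\le d^d.$$
Since $F$ has non-negative entries, $|F(u_1,\dots,u_d)|\le3^d\prod_l\|u_l\|$ for arbitrary vectors. With $\Gamma=d^33^d$, the directional derivatives of $f$ therefore satisfy
$$|D^jf(w)[u_1,\dots,u_j]|\le\Gamma\,\|w\|^{d-j}\prod_{l=1}^j\|u_l\|\qquad(1\le j\le\min\{3,d\}).\tag{2}$$

**Lemma 2.2** *Let $H$ be symmetric, with entries in $[0,1]$ and at most $p$ positive eigenvalues. For every $w\in\Delta$ and integer $k\ge1$, some average $y$ of $k$ standard unit vectors, repetitions allowed, satisfies $\|H(y-w)\|_\infty\le3\sqrt{p/k}$.*

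**Proof:** Let $\mathcal Q$ be the convex set of symmetric matrices $Q$ with $-Q\preceq H\preceq Q$. All of them are positive semidefinite. We claim that one has $Q_{ii}\le3\sqrt p$ for all $i$.

Otherwise, a separating hyperplane gives $\sigma'\in\Delta$ with $\sum_i\sigma'_iQ_{ii}\ge3\sqrt p$ for all $Q\in\mathcal Q$. The positive vector $\sigma=\frac34\sigma'+\frac1{4n}\mathbf 1\in\Delta$ then satisfies $\sum_i\sigma_iQ_{ii}\ge\frac94\sqrt p$ on $\mathcal Q$.

Let $E=\mathrm{diag}(\sigma)^{1/2}$ and $N=EHE$. The Frobenius norm of $N$ is at most one, so its at most $p$ positive eigenvalues sum to at most $\sqrt p$. Since $\mathrm{tr}\,N\ge0$, the matrix $|N|=(N^2)^{1/2}$ has trace at most $2\sqrt p$. Now $Q=E^{-1}|N|E^{-1}$ lies in $\mathcal Q$ and has $\sum_i\sigma_iQ_{ii}\le2\sqrt p$. This contradiction proves the claim.

Take $Q$ as in the claim. Let $y$ be the average of $k$ independent random unit vectors, each equal to $e_i$ with probability $w_i$. Then
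$$\mathbb E\,(y-w)^TQ(y-w)\le\frac1k\sum_iw_iQ_{ii}\le\frac{3\sqrt p}{k}.$$
Fix an outcome that meets this bound. Because $-Q\preceq H\preceq Q$, every $i$ satisfies
$$|e_i^TH(y-w)|^2\le Q_{ii}\cdot(y-w)^TQ(y-w)\le9p/k.\qquad■$$

**Lemma 2.3** *Let $a$ and $\|\cdot\|$ be as in (2). For $\delta>0$ put $k(\delta)=\lceil4\Gamma/\delta\rceil\cdot\lceil36\Gamma^2p/\delta^2\rceil$. For every non-zero $w\ge0$ there is $y\ge0$ such that the numbers $a_iy_i/\|w\|$ are integer multiples of $1/k(\delta)$ summing to one, and*
$$|\partial_if(y)-\partial_if(w)|\le\delta\,\|w\|^{d-1}a_i\qquad\text{for all }i.$$

**Proof:** Rescaling the variables preserves the index, so we may assume that $a=\mathbf 1$. By homogeneity we may also assume that $w\in\Delta$. By (2), the second and third partial derivatives of $f$ lie in $[0,\Gamma]$ on $\Delta$. Put $M=\lceil4\Gamma/\delta\rceil$ and $k'=\lceil36\Gamma^2p/\delta^2\rceil$.

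Let $w_0=w$. For $j=1,\dots,M$, apply Lemma 2.2 to the matrix $\nabla^2f(w_{j-1})/\Gamma$, the vector $w$ and the integer $k'$. Call the result $y^j$, and set $w_j=w_{j-1}+(y^j-w)/M$. Every $w_j$ lies in $\Delta$, and Taylor's theorem gives
$$|\partial_if(w_j)-\partial_if(w_{j-1})|\le\frac{3\Gamma\sqrt{p/k'}}{M}+\frac{2\Gamma}{M^2}\le\frac\delta M .$$
The vector $y=w_M$ is an average of $Mk'$ unit vectors. Summing over $j$ proves the lemma. ■

We can now describe the linear objectives. Assume for the moment that every entry $F(e_{i_1},\dots,e_{i_d})$ is positive, and let $\Phi$ be the ratio of the largest entry to the smallest. Define
$$\kappa=2dK,\qquad\theta=\frac{\epsilon}{\Gamma(2\kappa)^d},\qquad\rho=\frac{\theta^{d-1}}2,\qquad W=\frac{4d}\rho,\qquad\Lambda=\Gamma\kappa W^{d-1},$$
$$\gamma=\frac\epsilon{5\Lambda},\qquad R=\kappa+\frac{2\Lambda}\rho,\qquad m=\Big\lceil\frac{\Gamma(W+R)^d}\epsilon\Big\rceil,\qquad k=k\Big(\frac{\gamma\rho}{W^{d-1}}\Big).$$
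For fixed $d$, the numbers $m$, $k$, $W$ and $1/\gamma$ are polynomially bounded in $p/\epsilon$.

Let $Y$ be the set of non-zero vectors with at most $k$ non-zero entries, each of which is an integer power of $1+\gamma/d$ in $[1,k\Phi]$. Let
$$\mathcal D=\{\nabla f(y):y\in Y\}.$$
Multiplying $f$ by a positive constant leaves $Y$ unchanged and only rescales $\mathcal D$. So the normalization $f(x)=1$ below is harmless for any non-zero $x\ge0$.

**Lemma 2.4** *Suppose that all entries of $F$ are positive. Let $x\ge0$ with $f(x)=1$, take $z$ from Lemma 2.1, and let $\|\cdot\|$ be the norm defined by $a=2\nabla f(z)$. Then $\|x\|\le W$, and the following hold.*

*(i) There is $c\in\mathcal D$ such that $c_i\le c_j$ implies $a_i\le2a_j$.*

*(ii) Let $x=u_0+u_1+\dots+u_m$, where all $u_t\ge0$ and $\|u_t\|\le\|x\|/m$ for $t\ge1$. For each $t\ge1$ and $c\in\mathcal D$, let $v_t(c)\ge0$ satisfy $c^Tv_t(c)\le c^Tu_t$. Then there are $c^1,\dots,c^m\in\mathcal D$ such that $\bar x=u_0+\sum_{t=1}^mv_t(c^t)$ satisfies*
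$$f(\bar x)\le1+3\epsilon\qquad\text{and}\qquad\|\bar x\|\le W.$$

**Proof:** Call a vector $w$ *good* if $w\ge\theta z$ and $f(w)\le4$. For such $w$, monotonicity and Euler's identity give
$$\nabla f(w)\ge\rho a\qquad\text{and}\qquad\|w\|\le\frac{\nabla f(w)^Tw}{\rho}\le W.\tag{3}$$
By (3) and the choice of $k$, Lemma 2.3 yields a vector $y$ with at most $k$ non-zero entries and
$$(1-\gamma)\nabla f(w)\le\nabla f(y)\le(1+\gamma)\nabla f(w).$$
Any two entries of $a$ have ratio at most $\Phi$, so any two non-zero entries of $y$ have ratio at most $k\Phi$. Scale $y$ so that its least non-zero entry is one, and round the non-zero entries down to powers of $1+\gamma/d$. The result lies in $Y$. The rounding multiplies each partial derivative by a factor between $(1+\gamma/d)^{1-d}\ge1-\gamma$ and $1$. Hence, for every good $w$, there are $c\in\mathcal D$ and $s>0$ with
$$(1-\gamma)^2\nabla f(w)\le sc\le(1+\gamma)\nabla f(w).\tag{4}$$
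As $\gamma\le1/5$, we have $(1+\gamma)/(1-\gamma)^2\le1+5\gamma\le2$.

Next, $\|x\|\le\|z\|=2df(z)\le\kappa$. By (2), the vector $w_0=x+\theta z$ satisfies
$$f(w_0)\le1+\Gamma(2\kappa)^{d-1}\theta\kappa\le1+\epsilon.$$
So $w_0$ and $\theta z$ are both good. This gives $\|x\|\le W$, and (4) applied to $\theta z$ gives (i).

For (ii), suppose that $w_{t-1}$ is good, and put $g=\nabla f(w_{t-1})$. Choose $c^t$ to satisfy (4) for $w_{t-1}$. Write $v_t=v_t(c^t)$ and set
$$w_t=w_{t-1}-u_t+v_t=\theta z+u_0+\sum_{1\le l\le t}v_l+\sum_{l>t}u_l\ \ge\ \theta z.$$
By (2), $g^Tu_t\le\Lambda/m$. By (4), $g^Tv_t\le(1+5\gamma)g^Tu_t$. Together with (3), these imply
$$g^T(v_t-u_t)\le\frac\epsilon m\qquad\text{and}\qquad\|v_t-u_t\|\le\frac{g^Tv_t}\rho+\frac\kappa m\le\frac Rm .$$
Taylor's theorem and (2) now give
$$f(w_t)\le f(w_{t-1})+\frac\epsilon m+\frac{\Gamma(W+R)^{d-2}R^2}{2m^2}\le f(w_{t-1})+\frac{2\epsilon}m .$$
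By induction $f(w_t)\le1+\epsilon+2\epsilon t/m\le4$, so every $w_t$ is good. Both conclusions follow from $0\le\bar x\le w_m$. ■

A small perturbation removes the positivity assumption. From $L$ we can compute rationals $\tau>0$ and $B\ge1$, of polynomial encoding length, such that every extreme point $v$ has $\mathbf 1^Tv\le B$ and either $f(v)=0$ or $f(v)\ge\tau$.

> **Algorithm $\mathcal A$ for Forms of Bounded Index**
>
> Given $f$, $p$, $P$ and $\epsilon$.
>
> 1. Put $\tilde f(x)=f(x)+\eta(\mathbf 1^Tx)^d$, where $\eta=\epsilon\tau/(5p^{d-1}B^d)$.
> 2. Construct $m$ and $\mathcal D$ for $\tilde f$, with index bound $p+1$.
> 3. For each $c\in\mathcal D$, find an extreme point of $P$ that minimizes $c^Tx$. Let $V$ be the set of points found.
> 4. Return the average of $m$ points of $V$, repetitions allowed, with the least value of $f$. Also return the point of $V$ with the least value of $f$.

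**Proof of Theorem 1.1:** Since $f$ is non-decreasing and $P\subseteq\mathbb{R}^n_+$, some optimal solution $x^*$ is a convex combination of extreme points. If $x^*=0$, then $V=\{0\}$, because every $c\in\mathcal D$ is positive. So assume that $x^*\ne0$.

The form $\tilde f$ has positive entries and index at most $p+1$. Apply Lemma 2.4(ii) to it with $u_0=0$ and $u_t=x^*/m$, taking $v_t(c)$ to be $1/m$ times the point found for $c$ in Step 3. We obtain an average $\bar x$ of $m$ points of $V$ with
$$f(\bar x)\le(1+3\epsilon)\tilde f(x^*)\le(1+3\epsilon)\Big(\mathsf{OPT}+\frac{\epsilon\tau}{5p^{d-1}}\Big).$$

*Case 1: $\mathsf{OPT}>0$.* Every extreme point has value at least $\tau$, so $\mathsf{OPT}\ge\tau/p^{d-1}$ by Lemma 1.2. Hence $f(\bar x)\le(1+4\epsilon)\mathsf{OPT}$. By Lemma 1.2 applied to $f$, some $v\in V$ has $f(v)\le p^{d-1}(1+4\epsilon)\mathsf{OPT}$.

*Case 2: $\mathsf{OPT}=0$.* Now $f(\bar x)<\tau/p^{d-1}$. By Lemma 1.2, some $v\in V$ has $f(v)<\tau$, and thus $f(v)=0$. Both outputs are optimal.

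Since $\log\Phi$ is polynomial in $L$ and $\log(p/\epsilon)$, we have $|\mathcal D|\le L^{\mathrm{poly}(p/\epsilon)}$. Step 4 examines at most $|\mathcal D|^m$ averages. Running $\mathcal A$ with $\epsilon/4$ in place of $\epsilon$ proves the theorem. ■

When $d=2$ the Hessian is constant, so $p$ linear equations suffice to remove all positive curvature. This leads to a parametrized linear program, as in [11].

**Proof of Theorem 1.5:** Symmetric Gaussian elimination gives, in polynomial time, a rational matrix $U$ with at most $p$ columns such that $\xi^TC\xi\le0$ whenever $U^T\xi=0$. Taking $\xi=x-y$ yields
$$U^Tx=U^Ty\quad\Longrightarrow\quad x^TCx\le2y^TCx-y^TCy.\tag{5}$$
A rational quadratic program that attains its minimum has an optimal solution of polynomial encoding length [23]. Let $x^*$ be such a solution. It belongs to the polytope
$$Z=\{y\ge0:\ U^Ty=U^Tx^*,\ \ \mathbf 1^Ty=\mathbf 1^Tx^*,\ \ y^TCx^*=\mathsf{OPT}\}.$$
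The extreme points of $Z$ have polynomial encoding length and at most $p+2$ non-zero entries.

Put $t=\lceil2/\epsilon\rceil$ and $\delta=\epsilon/8$. Let $y$ be the average of $t$ independent random extreme points of $Z$, each with mean $x^*$. In the expansion of $y^TCy$, each ordered pair of distinct samples contributes $\mathsf{OPT}/t^2$ in expectation, and the remaining terms are non-negative. So some outcome $y^*\in Z$ has $(y^*)^TCy^*\ge(1-1/t)\mathsf{OPT}$.

The vector $y^*$ has at most $(p+2)t$ non-zero entries, all between $2^{-\mathrm{poly}(L)}/t$ and $2^{\mathrm{poly}(L)}$. Round them down to powers of $1+\delta$ to obtain $\hat y$. There are $(L/\epsilon)^{O(p/\epsilon)}$ candidates for $\hat y$. For each candidate we solve the following linear program in $(x,y)$, and we keep the best $x$ found:
$$\min\ \hat y^TCx\quad\text{subject to}\quad x\in P,\quad U^Tx=U^Ty,\quad\hat y\le y\le(1+\delta)\hat y.$$
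For the correct candidate, $(x^*,y^*)$ is feasible and has value at most $\mathsf{OPT}$. By (5) and the non-negativity of $C$, an optimal pair $(x,y)$ then satisfies
$$x^TCx\le2(1+\delta)\mathsf{OPT}-\frac{1-1/t}{(1+\delta)^2}\mathsf{OPT}\le\Big(1+4\delta+\frac1t\Big)\mathsf{OPT}\le(1+\epsilon)\mathsf{OPT}.\qquad■$$

## 3 Applications to 0-1 Problems

### 3.1 Sets with a Linear Optimization Routine

**Proof of Corollary 1.3:** The extreme points of $\mathrm{conv}(S)$ are exactly the points of $S$. Run $\mathcal A$ on $\mathrm{conv}(S)$ and return its extreme point. The minimum over $\mathrm{conv}(S)$ is at most the minimum over $S$, so Theorem 1.1 gives the stated ratio. ■

The corollary covers perfect matchings and $s,t$-cuts. More generally, it applies whenever one can optimize over the dominant of $S$, since all objectives in $\mathcal D$ are positive. For $p=1$ it is a PTAS.

### 3.2 Paths and Spanning Trees

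**Proof of Theorem 1.4:** Clear denominators, so that $f$ is integer-valued on $\{0,1\}^n$, and add $\frac{\epsilon}{10n^d}(\mathbf 1^Tx)^d$. A $(1+4\epsilon)$-approximation for the new form is a $(1+5\epsilon)$-approximation for the old one. This includes the case of optimum zero, where the old value of the solution is an integer smaller than one.

After replacing $p$ by $p+1$, we may therefore assume that all entries of $F$ are positive, and aim for the ratio $1+4\epsilon$. Let $x^*$ be optimal. The case $x^*=0$ is trivial, so normalize $f(x^*)=1$ and take $a$ and $\|\cdot\|$ from Lemma 2.4. These are used only in the analysis.

**$s,t$-Paths.** Traverse the optimal path, adding edges to the current piece while its norm stays at most $\|x^*\|/m$. When an edge would exceed this bound, call it a *separator* and start a new piece after it. A piece together with the following separator has norm greater than $\|x^*\|/m$. So there are fewer than $m$ separators and at most $m$ pieces. Let $u_0$ be the incidence vector of the separators, and let $u_1,\dots,u_m$ be those of the pieces, padded with zero vectors.

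The algorithm tries every sequence of fewer than $m$ oriented edges as the separators. It fills each gap between $s$, the successive separators and $t$ with a $c$-shortest path, trying every $c\in\mathcal D$ for each gap. By Lemma 2.4(ii), one of the resulting $s,t$-walks has an edge multiplicity vector $\bar x$ with $f(\bar x)\le1+3\epsilon$. Extracting a path from a walk cannot increase $f$. The algorithm returns the best path found.

**Matroid Bases.** Put $\ell=\lceil2d^d\Gamma W^d/\epsilon\rceil$ and $\beta=2W/\ell\le1$. If the rank is at most $\ell$, enumerate all bases. Otherwise take $c$ from Lemma 2.4(i), and let $I$ consist of $\ell$ elements of the optimal base with the largest $c$-values. Call an element $i\notin I$ *light* if $c_i\le\min_{j\in I}c_j$. Every light element satisfies
$$a_i\le2\min_{j\in I}a_j\le2\|x^*\|/\ell\le\beta.$$
Let $\mathcal B$ be the family of bases that consist of $I$ and light elements. It contains the optimal base, and the greedy algorithm minimizes linear functions over it. Apply Lemma 2.4(ii) with $u_0=0$ and $u_t=x^*/m$. It gives an average $\bar x$ of $m$ greedy members of $\mathcal B$ with $f(\bar x)\le1+3\epsilon$ and $\|\bar x\|\le W$. The algorithm tries all choices of $c$, $I$ and the $m$ objectives, and rounds each average as follows.

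Let $h$ be the multilinear polynomial obtained from $f$ by replacing every positive exponent by one. Then $h=f$ on $\{0,1\}^n$. We claim that $h(\bar x)\le f(\bar x)+\epsilon$.

Expand $f$ over ordered tuples $(i_1,\dots,i_d)$. The coefficient of such a tuple is at most $\Gamma a_{i_1}\cdots a_{i_d}$. Only light coordinates of $\bar x$ are fractional, so a tuple contributes to $h(\bar x)-f(\bar x)$ only if it repeats a light element. Also, $a_j\le W$ for every $j$ in the support of $\bar x$. A contributing tuple with distinct elements $j_1,\dots,j_r$ therefore contributes at most
$$\Gamma\beta W^{d-r-1}\prod_{l=1}^ra_{j_l}\bar x_{j_l}.$$
There are at most $d^d$ patterns of equalities among the $d$ positions. For each pattern, the products sum to at most $\|\bar x\|^r\le W^r$. The total is at most $d^d\Gamma\beta W^{d-1}\le\epsilon$, as claimed.

Now take two distinct bases $B_1,B_2$ in the current convex combination, with weights $\lambda_1,\lambda_2$. By symmetric exchange, there are $i\in B_1\setminus B_2$ and $j\in B_2\setminus B_1$ such that $B_1-i+j$ and $B_2-j+i$ are both bases. The first replacement moves the current point by $\lambda_1(e_j-e_i)$, and the second moves it by $-\lambda_2(e_j-e_i)$. The second derivative of $h$ along this line is $-2\partial_i\partial_jh\le0$. So one of the two moves does not increase $h$, and we make that move.

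Repeat until $B_1=B_2$, merge the two bases, and continue with another pair. After at most $mn$ moves a single base remains. Its value is at most $h(\bar x)\le1+4\epsilon$. ■

## 4 Lower Bounds

**Proof of Theorem 1.6, Part 1:** Given a digraph $D$ with distinct vertices $s,t,s',t'$, it is NP-complete to decide whether it has an $s,t$-path and an $s',t'$-path that are vertex-disjoint [9].

Take disjoint copies $D_1,\dots,D_{p-1}$ of $D$, with terminals $s_j,t_j,s'_j,t'_j$. Add $p$ *special* arcs $(\alpha_j,\beta_j)$, $j=1,\dots,p$, on new vertices. Then add the following arcs:

- $(\beta_j,s_j)$ and $(t_j,\alpha_{j+1})$ for $1\le j\le p-1$;
- $(t'_j,s'_{j-1})$ for $2\le j\le p-1$;
- $(\beta_p,s'_{p-1})$, $(t'_1,\alpha_1)$ and $(\beta_1,\alpha_1)$.

Let $P$ be the set of non-negative circulations whose total flow on the special arcs is one. It is non-empty because of the arc $(\beta_1,\alpha_1)$. Let $f$ be the sum of the $d$-th powers of the flows on the special arcs, which has index $p$.

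The extreme rays of the circulation cone are the directed cycles. So the extreme points of $P$ are the incidence vectors of cycles with $r\ge1$ special arcs, divided by $r$. Such a point has value $r^{1-d}$.

If the disjoint paths exist, some cycle uses all special arcs, and the best extreme point has value $p^{1-d}$. Conversely, suppose that a cycle uses special arcs $i<j$. It must cross $D_i$ in both directions, once from $s_i$ to $t_i$ and once from $s'_i$ to $t'_i$. These two crossings are vertex-disjoint. So if the disjoint paths do not exist, every extreme point has value $1$. ■

**Proof of Theorem 1.6, Parts 2 and 3:** Let $G$ be a graph with $N\ge2$ vertices, and let $k=pr$ for positive integers $p,r$. Introduce variables $x_{iv}\ge0$ for $i=1,\dots,k$ and $v\in V(G)$. Define $P$ by
$$\sum_vx_{iv}=1\quad\text{for all }i,\qquad x_{iu}+x_{jv}\le1\quad\text{for }i\ne j\text{ and }uv\notin E(G),$$
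where the inequalities include the case $u=v$. The uniform vector is feasible.

Split the indices $i$ into $p$ groups of size $r$. Let $C$ be block diagonal, with one block for the variables of each group. Each block has zeros on its diagonal and ones elsewhere. Then $C$ is non-negative, has $p$ positive eigenvalues, and satisfies $x^TCx=kr-\|x\|_2^2$ on $P$.

For $x\in P$, let $q(x)$ be the number of coordinates larger than $1/2$. These coordinates belong to distinct indices $i$, and their vertices form a clique of size $q(x)$. Every other index $i$ has $\sum_vx_{iv}^2\le1/2$. Therefore
$$x^TCx\ge k(r-1)+\frac{k-q(x)}2.\tag{6}$$
If $G$ has a $k$-clique, then assigning its vertices to the indices shows that $\mathsf{OPT}=k(r-1)$.

For $p=1$ and $\epsilon=1/(2k^2)$, inequality (6) shows that a $(1+\epsilon)$-approximation finds a $k$-clique whenever one exists. For $r=1$, it shows that $\mathsf{OPT}=0$ exactly when $G$ has a $k$-clique. This proves Part 2.

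For Part 3, take $\epsilon=1/(4r)$, so that $p/\epsilon=4k$. If $G$ has a $k$-clique, then (6) shows that every $(1+\epsilon)$-approximate solution has $q(x)>k/2$. Guruswami, Lin, Ren, Sun and Wu [13, Theorem 1.1] prove that, under ETH, finding a $(k/2)$-clique in an $N$-vertex graph that has a $k$-clique requires time $\varphi(k)N^{k^{1-o(1)}}$ for every computable $\varphi$. A scheme with the running time in Part 3 would contradict this. The choices $p=1$ and $r=1$ give the two restricted statements. ■

## 5 Future Work

For fixed degree and non-negative coefficients, a bounded index suffices for a PTAS, and the approximation threshold for extreme points of general polyhedra is $p^{d-1}$. Paths and matroid bases avoid this loss. We have not determined the best ratio for perfect matchings or $s,t$-cuts when $p\ge2$. We also do not know whether the exponent $O(p/\epsilon)$ of Theorem 1.5 can be achieved for every fixed degree.
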